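# A Short Proof of Hypothesis Space Recovery for Sequential Decision-making

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based confidence sets can be trusted only if the chosen Reproducing Kernel Hilbert Space (RKHS) contains the target function. Kassraie, Rothfuss and Krause (2022) showed that their estimator, Meta-KeL, learns from related tasks an RKHS which contains the true one and barely inflates its norm. We give a self-contained proof of this theorem in about one page. The probabilistic part rests on a single one-dimensional Gaussian integral, and needs no diagonalization, matrix norm estimates or tail inequalities for quadratic forms. The proof keeps the original regularization threshold, lowers the dependence of the error on the sparsity from $s$ to $\sqrt s$, and covers adaptively collected data. We also correct two slips in the printed statement, and derive the downstream confidence bounds.

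## 1. Introduction

Bandit and Bayesian optimization algorithms decide where to sample by maintaining confidence sets for an unknown function. These sets are built from a kernel, which is rarely known in advance. Kassraie, Rothfuss and Krause (2022), henceforth KRK, learn it from earlier tasks as a sparse combination of base kernels. Their main result (KRK, Theorem 4.3) says that the learned space contains the true one, with nearly the same norm bound. Their confidence and regret bounds both depend on it.

The original proof has four lemmas, and its difficulty lies in controlling the noise. It diagonalizes a Gram matrix, imports a tail inequality for weighted chi-square sums, inverts that inequality, and estimates the resulting matrix norms. Diagonalization preserves independence for Gaussian noise and fixed inputs. The theorem, however, is stated for sub-Gaussian noise and an arbitrary sampling policy.

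We avoid the spectrum altogether. One observation moves the accumulated noise of one task along one line, so it can be handled by a scalar computation. Applying that computation once per observation gives the required threshold, with its exact constant. Two short deterministic steps then finish the proof.

**Contributions**

- We prove hypothesis space recovery (Theorem 4.2) from one elementary lemma. Appendix B contains the entire argument, and quotes no concentration or oracle inequality.
- The proof applies to sub-Gaussian noise, adaptive inputs and non-orthogonal features. It gives a smaller error term with no asymptotic remainder.
- We deduce any-time valid confidence bounds for the learned kernel (Corollary 5.1).

## 2. Related Work

The analysis of KRK follows that of Lounici et al. (2011) for the Group Lasso, and takes its Gaussian tail bound from Cavalier et al. (2002). Schur et al. (2023) prove exact support recovery for a thresholded variant, which they run on forced-exploration samples. Kassraie et al. (2023) treat a single task with history-dependent inputs, using a stitched martingale boundary. Their guarantee is uniform in time, and their threshold grows with the feature dimension. Our deterministic steps are classical: the cone argument is that of Bickel et al. (2009) and Lounici et al. (2011), and the description of RKHS norms goes back to Aronszajn (1950).

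The shortest earlier route to the noise bound that we know is the quadratic form inequality of Hsu et al. (2012). For fixed inputs it implies our Lemma B.1, after trace and spectral norm estimates. Its proof combines a multivariate Gaussian linearization, a singular value decomposition and a moment bound for weighted chi-square sums. We keep only the linearization, and only in one dimension. This also removes the need for fixed inputs.

The scalar integral we use is the normal mixture of Robbins (1970), whose multivariate form underlies Abbasi-Yadkori et al. (2011). The principle that norms of Hilbert space martingales obey low-dimensional bounds is due to Kallenberg and Sztencel (1991) and Pinelis (1994). For bounded increments, McMahan and Orabona (2014) and Juškevičius and Šileikis (2026) reduce to one dimension step by step, the former also with a radial Gaussian potential. We claim neither the potential nor the principle. Our contribution is to carry out the reduction for sub-Gaussian noise by completing a square, and to observe that a product over tasks yields the threshold of KRK.

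## 3. Problem Statement

We are given base kernels $k_j(x,x')=\phi_j(x)^T\phi_j(x')$ for $1\le j\le p$, where $\phi_j(x)\in\mathbb R^{d_j}$ and $\|\phi_j(x)\|\le1$. Unmarked norms are Euclidean, and $d_{\max}=\max_j d_j$. The true kernel is
$$
k^*=\sum_{j=1}^p\eta_j^*k_j,\qquad \eta^*\ge0,\quad\|\eta^*\|_1\le1 .
$$
Write $J=\{j:\eta_j^*>0\}$ and $\eta^*_{\max}=\max_j\eta_j^*$. Let $s\ge1$ be an upper bound on $|J|$.

The meta-data has $n$ observations from each of $m$ functions $f_r\in\mathcal H_{k^*}$,
$$
y_{r,i}=f_r(x_{r,i})+\xi_{r,i}.
$$
Observations are made one at a time, and the next task and input may depend on the past. Conditionally on the past and on this choice, the noise satisfies $\mathbb E e^{z\xi}\le e^{\sigma^2z^2/2}$ for all real $z$, where $\sigma>0$. This includes i.i.d. sub-Gaussian noise under any sampling policy.

Expand $f_r=\sum_{j}\phi_j^T\beta_r^{*(j)}$, with $\beta_r^{*(j)}=0$ for $j\notin J$. Stacking the tasks gives
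$$
y=\Phi\beta^*+\xi .
$$
Here $\Phi$ is block diagonal, and block $r$ has rows $(\phi_1(x_{r,i})^T,\dots,\phi_p(x_{r,i})^T)$. For a coefficient vector $b$, the group $b^{(j)}$ collects the entries of kernel $j$ across all tasks, and $b_I=(b^{(j)})_{j\in I}$. KRK also use features weighted by $\sqrt{\eta_j^*}$. Appendix A.2 covers that convention.

**Assumptions** Both conditions are those of KRK.

**Assumption 3.1** (Group Beta-min). There is $c_1>0$ with $\|\beta^{*(j)}\|\ge c_1$ for every $j\in J$.

**Assumption 3.2** (Restricted Eigenvalue). There is $\kappa>0$ such that, for all $b$ and all index sets with $|I|\le s$,
$$
\sum_{j\notin I}\|b^{(j)}\|\le3\sum_{j\in I}\|b^{(j)}\|
\quad\Longrightarrow\quad
\kappa^2\|b_I\|^2\le\frac{\|\Phi b\|^2}{mn}.
$$

For random inputs, Assumption 3.2 is itself an event. Our probability statements then mean that, outside a set of the indicated failure probability, the assumptions imply the conclusion.

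## 4. Recovering the Hypothesis Space

Meta-KeL takes any minimizer $\hat\beta$ of the Group Lasso loss
$$
\mathcal L(\beta)=\frac1{mn}\|y-\Phi\beta\|^2+\lambda\sum_{j=1}^p\|\beta^{(j)}\| \tag{1}
$$
and returns the kernel
$$
\hat k=\sum_{j=1}^p\frac{\hat\eta_j}{c_1}k_j,\qquad\hat\eta_j=\|\hat\beta^{(j)}\|. \tag{2}
$$
Appendix A.1 checks that this agrees with its formulation as an optimization over kernels.

For $0<\delta\le1$, put $L=\log(2p/\delta)$. The threshold and error term of KRK are
$$
\lambda_0=\frac{4\sigma}{\sqrt{mn}}\sqrt{1+\frac2m\Big(L+\sqrt{m\,d_{\max}L}\Big)},
\qquad
\epsilon=\epsilon(n,m)=\frac{8s\lambda_0}{\kappa^2}.
$$

**Definition 4.1** (Recovery Radius). For a regularization parameter $\lambda$, let $\rho=3\lambda\sqrt s/(2\kappa^2)$.

**Theorem 4.2** (Hypothesis Space Recovery). *Under Assumptions 3.1 and 3.2, the following holds with probability at least $1-\delta/2$. For every $\lambda\ge\lambda_0$ with $\rho<c_1$, we have $\mathcal H_{k^*}\subseteq\mathcal H_{\hat k}$, and every $f\in\mathcal H_{k^*}$ satisfies*
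$$
\|f\|_{\hat k}^2\le\frac{\eta^*_{\max}}{1-\rho/c_1}\,\|f\|_{k^*}^2 . \tag{3}
$$
*In particular, if $\epsilon\le c_1$ and $\lambda_0\le\lambda\le\frac83\sqrt s\,\lambda_0$, then the inclusion holds and*
$$
\|f\|_{\hat k}\le\Big(1+\frac{\epsilon}{2c_1}\Big)\|f\|_{k^*}. \tag{4}
$$

We prove the theorem in Appendix B. The proof uses $d_{\max}$ only through $d_{\max}\ge1$, so the result remains true with $d_{\max}$ replaced by $1$.

**Relation to the Original Statement** The printed theorem contains two slips. Appendix A.3 shows that it is false without the following corrections, both of which agree with the original proof.

First, it allows every $\lambda\ge\lambda_0$ while keeping $\epsilon$ fixed, although a large $\lambda$ gives $\hat k=0$. The error that KRK derive is $8s\lambda/\kappa^2$, which equals $\epsilon$ at $\lambda=\lambda_0$. Since $\rho$ is less than half of that error, (4) holds for *every* $\lambda\ge\lambda_0$ if $\epsilon$ is read as $8s\lambda/\kappa^2$ in both hypothesis and conclusion.

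Second, it displays the factor $1+\epsilon+o(\epsilon)$. The factor that KRK prove in their Lemma B.4, and use afterwards, is $1+\epsilon/(2c_1)+o(\epsilon)$. Inequality (4) gives the latter with no remainder. The printed factor also follows from (4) when $c_1\ge1/2$. It follows from (3) when $\eta^*_{\max}<1$, since the ratio in (3) is then at most one for small $\epsilon$. This leaves only a single active kernel of weight one with small $c_1$, where the printed factor can fail.

**The Benefit of a Scalar Argument** The table lists what each stage of the proof requires.

| Stage | KRK | This paper |
|---|---|---|
| Noise | Diagonalization, an external chi-square inequality, and trace, Frobenius and spectral norms | One scalar integral and Markov's inequality |
| Coefficients | An oracle inequality for all comparators, then prediction and mixed-norm error bounds | One comparison of $\mathcal L(\hat\beta)$ with $\mathcal L(\beta^*)$ |
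| Kernels | A span argument for inclusion, and an orthonormal expansion for the norm | One expansion of $f$, used in both spaces |

The main saving is in the first row. The other two rows shorten standard arguments.

## 5. Sequential Decision-making with the Learned Kernel

Fix a new function $f\in\mathcal H_{k^*}$ with $\|f\|_{k^*}\le B$. An agent chooses $x_t$ and observes $y_t=f(x_t)+\xi_t$. The noise is as in Section 3, with the meta-data included in the past. Let $\mathbf K$, $\mathbf k(x)$ and $\mathbf y$ be the $\hat k$-Gram matrix, the vector $(\hat k(x,x_\tau))_{\tau<t}$ and the observations before step $t$. With $\bar\sigma^2=1+2/t$, define
$$
\hat\mu_{t-1}(x)=\mathbf k(x)^T(\mathbf K+\bar\sigma^2I)^{-1}\mathbf y,\qquad
\hat\sigma^2_{t-1}(x)=\hat k(x,x)-\mathbf k(x)^T(\mathbf K+\bar\sigma^2I)^{-1}\mathbf k(x).
$$
Set $\hat d=\sum_{j:\hat\eta_j>0}d_j$ and $\bar\eta=\|\hat\eta\|_1/\hat d$.

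**Corollary 5.1** (Any-time Valid Confidence Bounds). *Under the conditions of (4), with probability at least $1-\delta$, for all $x$ and all $t\ge1$,*
$$
|\hat\mu_{t-1}(x)-f(x)|\le\hat\sigma_{t-1}(x)\left(B\Big(1+\frac{\epsilon}{2c_1}\Big)+\sigma\sqrt{\hat d\log\Big(1+\frac{\bar\eta\,t}{c_1\bar\sigma^2}\Big)+2\log\frac2\delta}\right).
$$

Appendix C has the proof. Since $2\log2<2$, the corollary implies Theorem 5.1 of KRK as printed whenever $\bar\eta\le1$. Their statement has no factor $\bar\eta$. The proof of their Lemma C.2 produces $\max_j\hat\eta_j\ge\bar\eta$ in the same position, and Appendix A.3 shows that the factor cannot be dropped in general.

## 6. Conclusion

Hypothesis space recovery for Meta-KeL needs no spectral analysis of the noise. A scalar inequality, applied once per observation, gives the original threshold, and the restricted eigenvalue condition does the rest. Because the proof follows the order in which the data arrive, it applies directly to meta-data gathered by earlier runs of a sequential algorithm.

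## A. Details of the Main Result

### A.1. RKHS Conventions

For $k=\sum_j\eta_jk_j$ with $\eta\ge0$, the space $\mathcal H_k$ consists of the functions $\sum_{j:\eta_j>0}\phi_j^Tb_j$, with norm
$$
\|f\|_k^2=\min\Big\{\sum_{j:\eta_j>0}\frac{\|b_j\|^2}{\eta_j}\;:\;f=\sum_{j:\eta_j>0}\phi_j^Tb_j\Big\}. \tag{A.1}
$$
This is the standard construction of an RKHS from a feature map (Aronszajn, 1950). The features need not be orthogonal or linearly independent.

KRK define Meta-KeL by minimizing, over $\eta\ge0$ and $g_1,\dots,g_m\in\mathcal H_k$, the mean squared error plus $\frac\lambda2\big(\sum_r\|g_r\|_k^2+\|\eta\|_1\big)$. By (A.1), we may instead minimize over coefficients, with penalty $\frac\lambda2\sum_j\big(\|\beta^{(j)}\|^2/\eta_j+\eta_j\big)$. Here $0/0=0$ and $a/0=\infty$ for $a>0$. The unique best weight is $\eta_j=\|\beta^{(j)}\|$, which gives (1) and (2). KRK use this same reduction and attribute it to Bach et al. (2004).

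### A.2. Weighted Features

Let $a_j=\sqrt{\eta_j^*}\le1$. KRK introduce their feature matrix with the features $a_j\phi_j$, whereas their derivation of the Group Lasso uses $\phi_j$. Suppose that Assumptions 3.1 and 3.2 are imposed on the weighted matrix and its coefficients.

If the loss (1) also uses the weighted matrix, Appendix B applies verbatim, because $\|a_j\phi_j(x)\|\le1$.

Suppose instead that the loss uses the unweighted matrix. Assumption 3.2 with $I=\{j\}$ forces every $a_j>0$, so $J=\{1,\dots,p\}$. In weighted coordinates the penalty is $\lambda\sum_ja_j\|\beta^{(j)}\|$. The final bound in (B.2) still holds, since $a_j\le1$ and no index lies outside $J$. It now gives $\hat\eta_j\ge a_j(c_1-\rho)$. Hence (3) holds with $\sqrt{\eta^*_{\max}}$ in place of $\eta^*_{\max}$, and (4) is unchanged.

### A.3. Necessity of the Corrections

Take $p=s=d_1=1$, $\phi_1\equiv1$, $\eta_1^*=1$, $\delta<1/2$ and standard Gaussian noise. Assumption 3.2 holds with $\kappa^2=1/m$.

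**The range of $\lambda$** Let $m=1$ and $f_1\equiv c_1$. Then $\hat\eta_1=(|\bar y|-\lambda/2)_+$, where $\bar y$ is the sample mean. For fixed $n$, the probability that $\hat k=0$ tends to one as $\lambda\to\infty$.

**The factor $1/c_1$** In the same example, take $\lambda=\lambda_0=\epsilon/8$ and $n$ large. On the event (B.1) we have $0<\hat\eta_1\le c_1-\lambda_0/4$. Thus, for $f\ne0$,
$$
\frac{\|f\|_{\hat k}}{\|f\|_{k^*}}=\sqrt{\frac{c_1}{\hat\eta_1}}\ge1+\frac{\epsilon}{64c_1}.
$$
For $c_1<1/64$, this contradicts the bound $1+\epsilon+o(\epsilon)$.

**The factor $\bar\eta$** Let all $f_r\equiv1$, $c_1=\sqrt m$, $\lambda=\lambda_0$, $B=1$ and $f=0$. Fix $n$ so large that $\epsilon\le c_1$ for every $m$. On the event (B.1), inequality (B.3) shows that $\hat k$ is a constant in $[1/2,3/2]$. Therefore
$$
\frac{|\hat\mu_{t-1}|}{\hat\sigma_{t-1}}=\frac{|\xi_1+\dots+\xi_{t-1}|}{\bar\sigma\sqrt{t-1+\bar\sigma^2/\hat k}}\ge\frac{|\xi_1+\dots+\xi_{t-1}|}{\sqrt{3(t+5)}}.
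$$
Without $\bar\eta$, the confidence bound would keep this ratio below a constant independent of $m$ for all $t\le\sqrt m$. By the law of the iterated logarithm, the last expression exceeds that constant for some such $t$ with probability tending to one as $m\to\infty$.

## B. Proof of Statements in Section 4

### B.1. Proof of Theorem 4.2

We need one lemma, which is proved in Section B.2.

**Lemma B.1** (Noise in One Group). *For each $j$ and each $L>0$, with probability at least $1-e^{-L}$,*
$$
\|(\Phi^T\xi)^{(j)}\|^2\le mn\sigma^2\Big(1+2\sqrt{L/m}+2L/m\Big).
$$

Take $L=\log(2p/\delta)$. By a union bound, with probability at least $1-\delta/2$,
$$
\max_j\|(\Phi^T\xi)^{(j)}\|\le mn\lambda_0/4 . \tag{B.1}
$$
We work on this event.

**The active groups survive.** Let $\Delta=\hat\beta-\beta^*$. Expanding $\mathcal L(\hat\beta)\le\mathcal L(\beta^*)$ gives
$$
\begin{aligned}
\frac{\|\Phi\Delta\|^2}{mn}
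&\le\frac{2\,\xi^T\Phi\Delta}{mn}+\lambda\sum_j\big(\|\beta^{*(j)}\|-\|\hat\beta^{(j)}\|\big)\\
&\le\frac\lambda2\Big(3\sum_{j\in J}\|\Delta^{(j)}\|-\sum_{j\notin J}\|\Delta^{(j)}\|\Big).
\end{aligned} \tag{B.2}
$$
Indeed, (B.1) bounds the noise term by $\frac\lambda2\sum_j\|\Delta^{(j)}\|$. Each difference of norms is at most $\|\Delta^{(j)}\|$ for $j\in J$, and equals $-\|\Delta^{(j)}\|$ otherwise.

The left side of (B.2) is nonnegative, so Assumption 3.2 applies to $\Delta$ with $I=J$. Together with Cauchy–Schwarz, it yields $\kappa^2\|\Delta_J\|^2\le\frac32\lambda\sqrt s\,\|\Delta_J\|$. That is,
$$
\|\Delta_J\|\le\rho. \tag{B.3}
$$
By Assumption 3.1, $\hat\eta_j\ge c_1-\rho>0$ for every $j\in J$.

**The norms compare.** Given $f\in\mathcal H_{k^*}$, choose an expansion $f=\sum_{j\in J}\phi_j^Tb_j$ which attains (A.1) for $k^*$. The same expansion is admissible for $\hat k$. Hence $f\in\mathcal H_{\hat k}$ and
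$$
\|f\|_{\hat k}^2\le\sum_{j\in J}\frac{c_1\eta_j^*}{\hat\eta_j}\cdot\frac{\|b_j\|^2}{\eta_j^*}\le\frac{\eta^*_{\max}}{1-\rho/c_1}\|f\|_{k^*}^2 .
$$
This is (3). Under the conditions of (4) we have $\rho/c_1\le\epsilon/(2c_1)\le1/2$. Since $(1-w)^{-1/2}\le1+w$ on $[0,1/2]$, inequality (4) follows. ∎

### B.2. Proof of Lemma B.1

Rescale so that $\sigma=1$. For $u>0$ and a vector $w$ of any dimension, define
$$
F_u(w)=u^{-1/2}\,e^{\|w\|^2/(2u)} .
$$

**One observation.** Let $\zeta$ satisfy $\mathbb Ee^{z\zeta}\le e^{z^2/2}$ for all $z$. For a scalar $a$,
$$
F_u(a)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{za-uz^2/2}\,dz ,
$$
so taking the expectation inside the integral gives $\mathbb EF_{u+1}(a+\zeta)\le F_u(a)$.

Now fix vectors $w$ and $v$ with $\|v\|\le1$, and put $a=w^Tv$. Then
$$
\|w+\zeta v\|^2\le(a+\zeta)^2+\big(\|w\|^2-a^2\big),
$$
and the last bracket is nonnegative. Consequently,
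$$
\mathbb EF_{u+1}(w+\zeta v)\le F_u(a)\,e^{(\|w\|^2-a^2)/(2u)}=F_u(w). \tag{B.4}
$$

**All observations.** When task $r$ has received $i$ observations, assign it the factor $F_{u+i}\big(\sum_{l\le i}\xi_{r,l}\,\phi_j(x_{r,l})\big)$. Each observation changes exactly one factor. By (B.4), applied conditionally, the expected product of the $m$ factors never increases.

The product starts at $u^{-m/2}$. It ends at $(u+n)^{-m/2}e^{\|W\|^2/(2(u+n))}$, where $W=(\Phi^T\xi)^{(j)}$. By Markov's inequality, with probability at least $1-e^{-L}$,
$$
\|W\|^2\le(u+n)\big(m\log(1+n/u)+2L\big).
$$
Choose $u=n/q$ with $q=2\sqrt{L/m}$. Integrating $\log(1+q)\le q$ shows that $(1+q)\log(1+q)\le q+q^2/2$. Therefore
$$
\frac{\|W\|^2}{mn}\le\frac{1+q}{q}\Big(\log(1+q)+\frac{q^2}2\Big)\le1+q+\frac{q^2}2 ,
$$
which is the claim. ∎

## C. Proof of Statements in Section 5

**Proof of Corollary 5.1.** We follow the mixture argument of Abbasi-Yadkori et al. (2011). Condition on meta-data for which the inclusion and (4) hold. Write $\hat k(x,x')=\psi(x)^T\psi(x')$, where $\psi(x)\in\mathbb R^{\hat d}$ and $\|\psi(x)\|^2\le\hat d\bar\eta/c_1$. Then $f=\psi^T\theta$ for some $\theta$ with $\|\theta\|\le B(1+\epsilon/(2c_1))$. Set
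$$
V_t=\sum_{\tau<t}\psi(x_\tau)\psi(x_\tau)^T,\qquad S_t=\sum_{\tau<t}\xi_\tau\psi(x_\tau),
$$
and write $\|v\|_M^2=v^TMv$.

For each $z$, the process $\exp(z^TS_t/\sigma-z^TV_tz/2)$ is a nonnegative supermartingale starting at one. So is its average over $z\sim\mathcal N(0,I)$, which equals
$$
\det(I+V_t)^{-1/2}\exp\Big(\|S_t\|^2_{(I+V_t)^{-1}}/(2\sigma^2)\Big).
$$
By Ville's maximal inequality, the probability that this average ever exceeds $2/\delta$ is at most $\delta/2$. The AM–GM inequality gives $\log\det(I+V_t)\le\hat d\log(1+\bar\eta t/c_1)$. Thus, with probability at least $1-\delta/2$, for all $t$,
$$
\|S_t\|^2_{(I+V_t)^{-1}}\le\sigma^2\Big(\hat d\log(1+\bar\eta t/c_1)+2\log(2/\delta)\Big). \tag{C.1}
$$

Let $A=V_t+\bar\sigma^2I$. In feature coordinates, the definitions of Section 5 read
$$
\hat\mu_{t-1}(x)-f(x)=\psi(x)^TA^{-1}(S_t-\bar\sigma^2\theta),\qquad
\hat\sigma_{t-1}(x)=\bar\sigma\|\psi(x)\|_{A^{-1}}.
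$$
Since $A\succeq\bar\sigma^2I$ and $A\succeq I+V_t$, Cauchy–Schwarz gives
$$
|\hat\mu_{t-1}(x)-f(x)|\le\hat\sigma_{t-1}(x)\Big(\|\theta\|+\bar\sigma^{-1}\|S_t\|_{(I+V_t)^{-1}}\Big).
$$
Insert (C.1), and use $\bar\sigma\ge1$ together with the concavity bound $\bar\sigma^{-2}\log(1+w)\le\log(1+w/\bar\sigma^2)$ for $w\ge0$. This gives the stated inequality. The failure probabilities of Theorem 4.2 and of (C.1) add up to at most $\delta$. ∎
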